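# Sharp Dissipation Bounds for Smooth Bounded Reservoirs with or without Fading Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—A reservoir can be universal without fading memory. This paper determines how much it must nevertheless forget. We measure forgetting by dissipation, the worst-case long-run rate at which the reservoir contracts volumes in its state space. Inputs are scalar, bounded, and $K$-Lipschitz, and errors are uniform over infinite time. Reservoirs are differential equations of any finite dimension with bounded trajectories and with bounded, uniformly continuous Jacobians and output functions. They may be multistable, chaotic, or time-varying. We prove that the infimum of the dissipation needed to reproduce a delayed input within $\varepsilon$ is $(K\log2)/\varepsilon-O(\varepsilon)$. For every fading memory target of incremental gain at most one, it is at most $(K\log 2)/\varepsilon$. For an exponentially contracting state-space target with a minimal linearization, it tends to the dissipation of the target itself. For a linear target with an exponentially decaying impulse response, it stays bounded exactly when the transfer function is rational. Finally, we obtain a nonlinear Müntz theorem: a parallel bank with dissipation budgets $d_k>0$ can be made universal if and only if $\sum_k d_k=\infty$, and bistable neurons without fading memory then suffice.**

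***Index Terms*—Dissipation, fading memory, nonlinear dynamical system, reservoir computing.**

## I. Introduction

In reservoir computing (RC), a fixed dynamical system is driven by an input, and a static readout is fitted to a target. Classical universality results assume that the reservoir has fading memory [1], [2]. Sugiura et al. [3] removed this assumption. They represented a reservoir by operators on right-infinite-time (RIT) signals and showed that a neighborhood separation property is sufficient for universality. They later constructed a universal reservoir with one output [4] and proved that the property is also necessary [5]. Roig et al. [6] gave a discrete-time version and related it numerically to the largest Lyapunov exponent.

These results raise the question of how far forgetting can be removed. Can a nearly lossless nonlinear system be an accurate reservoir if it has enough states? Over a finite time interval, lossless systems can imitate dissipative ones [7]. Capacity bounds such as [8] involve the number of outputs and give no obstruction when that number is free. Recurrent networks of unrestricted size are universal with any prescribed contraction rate [9].

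We show that the total rate of volume contraction, which we call dissipation, is subject to sharp bounds that do not depend on the dimension. For scalar Lipschitz inputs and the smooth bounded reservoirs of Assumption 1, our contributions are as follows:

(i) We find the least dissipation at accuracy $\varepsilon$ for the worst fading memory target of unit gain, up to an additive $O(\varepsilon)$.

(ii) We find its limit as $\varepsilon\to0$ for exponentially contracting targets with a minimal linearization, and for linear targets with exponentially decaying impulse responses.

(iii) We characterize the dissipation budgets that permit a parallel bank to be universal.

If the reachable states fill a set of positive volume, the lower bounds in (i) and (ii) also cover discontinuous output functions. This case includes the mechanical reservoir of [3].

Several of the ideas used here are classical. Landauer [10] related the erasure of information to the compression of phase space. Entropy is related to Lyapunov exponents in smooth dynamics [11], stochastic flows [12], iterated function systems [13], and feedback stabilization [14]. Our cube count is Ruelle's [11], run backward in time. Our zigzag inputs and staggered grids come from the entropy calculation for Lipschitz functions by Kolmogorov and Tikhomirov [15]. Making an entropy bound robust through disjoint images follows the horseshoe idea [16]. To our knowledge, the resulting bounds over all approximating reservoirs, and the smooth reservoir that attains the constant in (i), are new.

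Section II defines dissipation and states a general lower bound. Section III proves the main theorems and gives an example. Section IV contains the conclusion.

*Notation:* Logarithms are natural, and $\mathbb R_+=[0,\infty)$. The closed Euclidean ball of radius $\rho$ about $0$ is $B(\rho)$. The input $u$ frozen at time $t$ is $u^t(s)=u(\min\{s,t\})$.

## II. Dissipation of Reservoirs Represented by RIT Operators

### A. Reservoir Computing Model

Fix $\alpha,K>0$. Let $A=[-\alpha,\alpha]$, and let $U$ be the set of $K$-Lipschitz functions from $\mathbb R_+$ to $A$. A system $\Sigma$ is given by
$$\dot x=\phi(x,u,t),\qquad y=\psi(x,u,t),\qquad x(0)=x_0\in\mathbb R^r. \tag{1}$$
The output $y$ has finitely many components. The function $\phi$ is locally Lipschitz and has a continuous Jacobian $D_x\phi$. We write $x_u,y_u$ for the response to $u$. With a polynomial readout $p$, the *error* for a target operator $F$ is
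$$\sup_{u\in U,\ t\ge0}|Fu(t)-p(y_u(t))|.$$

We call $\Sigma$ *admissible* if it satisfies the following assumption.

**Assumption 1.**

(i) *The trajectories $x_u$, $u\in U$, exist for all time and stay in one bounded set.*

(ii) *For each ball $B$, the functions $D_x\phi$ and $\psi$ are bounded on $B\times A\times\mathbb R_+$. They are uniformly continuous in $x\in B$, uniformly in $(u,t)$.*

Condition (ii) is automatic for time-invariant or periodic systems with continuous $\psi$.

### B. Previous Work

We use the target class of [3].

**Definition 1.** *An operator $F$ has fading memory if, for each $\eta>0$, there are $\delta,\tau>0$ such that, for all $u_1,u_2\in U$ and $t_1,t_2\ge\tau$,*
$$\max_{0\le s\le\tau}|u_1(t_1-s)-u_2(t_2-s)|<\delta\ \Rightarrow\ |Fu_1(t_1)-Fu_2(t_2)|<\eta.$$

Let $\mathbb F^*$ consist of the causal operators with fading memory for which $Fu(t)$ is continuous in $u|_{[0,t]}$ and $F(U)$ is equicontinuous. A set of operators is *universal* if polynomials in its members approximate every $F\in\mathbb F^*$ with arbitrarily small error.

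A *history* is a $K$-Lipschitz function into $A$ defined on $[-t,0]$ for some $t\ge0$, or on $(-\infty,0]$. A causal operator is a function of finite histories.

**Theorem 1** ([3, Propositions 5–8 and Theorem 3])**.** *The histories form a compact metric space whose continuous functions correspond isometrically to the operators in $\mathbb F^*$. A subset of $\mathbb F^*$ that separates histories is universal.*

Theorem 5 of [3] extends this to reservoirs outside $\mathbb F^*$. We also use the dual form of Müntz's theorem in $L^1$.

**Theorem 2** ([17])**.** *Let $a_k\in(0,1]$ be distinct with $\sum_k a_k=\infty$. If $f\in L^\infty(\mathbb R_+)$ and $\int_0^\infty e^{-a_ks}f(s)\,ds=0$ for every $k$, then $f=0$ almost everywhere.*

### C. Dissipation

Let $J_u(s,t)$ be the transition matrix, from time $s$ to time $t$, of the linearization of (1) along $x_u$. For an invertible matrix $J$ with singular values $s_1,\dots,s_r$, put
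$$c(J)=\sum_{i=1}^r\max\{0,-\log s_i\}.$$
Thus $e^{c(J)}$ is the largest factor by which $J$ shrinks the volume in a subspace of any dimension. In particular, $c(J_1J_2)\le c(J_1)+c(J_2)$.

**Definition 2.** *The dissipation of an admissible system is*
$$d(\Sigma)=\lim_{T\to\infty}\frac{c_T}{T},\qquad c_T=\sup_{u\in U,\ s\ge0}c(J_u(s,s+T)).$$
*For a target $F$, let $D(F,\varepsilon)$ be the infimum of $d(\Sigma)$ over admissible systems, of all dimensions, that have a readout with error at most $\varepsilon$. Put $D(F)=\lim_{\varepsilon\to0}D(F,\varepsilon)\in[0,\infty]$.*

The first limit exists by subadditivity and the second by monotonicity. Dissipation is a worst-case version of the sum of the magnitudes of the negative Lyapunov exponents. It is subadditive under parallel connection, because $c$ is additive on block diagonal matrices.

If the matrices $J_u(s,t)$, $s\le t$, are uniformly bounded, Liouville's formula gives
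$$c(J_u(s,t))=-\int_s^t\operatorname{div}_x\phi\,dt'+O(1). \tag{2}$$
For example, a stable linear system $\dot x=Mx+bu$ has dissipation $-\operatorname{tr}M$.

### D. Rates Sustained by a Target

Two trajectories with the same input cannot merge. Any distinction that the target forces into the state therefore persists for as long as the inputs agree. The next definition counts such distinctions.

**Definition 3.** *A target $F$ sustains the rate $R$ at level $\varepsilon>0$ if there is $\ell>0$ with the following property. For every $t_0$, there are arbitrarily large $T$ and finite sets $W\subset U$ with $|W|\ge e^{RT}$ such that any distinct $u,u'\in W$ have a time $t\in[t_0,T]$ with*
$$u=u'\text{ on }[t,T],\qquad \max_{t\le s\le t+\ell}|F(u^t)(s)-F(u'^{\,t})(s)|\ge2\varepsilon. \tag{3}$$

**Proposition 1.** *Suppose that $F\in\mathbb F^*$ sustains the rate $R$ at level $\varepsilon$. Then every admissible system with error less than $\varepsilon$ satisfies $d(\Sigma)\ge R$.*

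We call $\Sigma$ *accessible* if, for some $t_1>0$ and $a\in A$, the set $\{x_u(t_1)\mid u\in U,\ u(t_1)=a\}$ has positive Lebesgue measure.

**Proposition 2.** *Let $F$, $R$, and $\varepsilon$ be as in Proposition 1. Suppose that an accessible system satisfies condition* (i) *of Assumption 1 and has error less than $\varepsilon$, with an arbitrary output function. Then*
$$\limsup_{T\to\infty}\ \sup_{u\in U}\frac1T\int_0^T-\operatorname{div}_x\phi(x_u(t),u(t),t)\,dt\ \ge R. \tag{4}$$

Appendices A and B contain the proofs. The lower bounds in Theorems 3–5 are obtained by exhibiting sustained rates. Hence they also hold for the left-hand side of (4) under the hypotheses of Proposition 2.

## III. Minimum Dissipation of a Reservoir

### A. Targets with Unit Gain

We say that $F$ has *unit gain* if
$$|Fu(t)-Fu'(t)|\le\max_{0\le s\le t}|u(s)-u'(s)|\qquad(u,u'\in U,\ t\ge0).$$
An example in $\mathbb F^*$ is the delay $F_\tau u(t)=u(\max\{t-\tau,0\})$, where $\tau>0$.

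**Theorem 3.** *Every $F\in\mathbb F^*$ with unit gain satisfies*
$$D(F,\varepsilon)\le\frac{K\log2}{\varepsilon}\qquad(\varepsilon>0). \tag{5}$$
*For $0<\varepsilon<\min\{\alpha,K\tau\}$, the delay satisfies*
$$D(F_\tau,\varepsilon)\ge\frac K\varepsilon\log\Big(2\cos\frac{\pi\varepsilon}{2\alpha}\Big)=\frac{K\log2}{\varepsilon}-O(\varepsilon). \tag{6}$$

The cost is one bit per $\varepsilon/K$ units of time, whatever the length of the delay.

*Proof of Theorem 3.* We begin with the lower bound.

**Lemma 1.** *Let $0<\rho\le K\tau$, and let $k\ge2$ be an integer with $(k-1)\rho\le2\alpha$. Then $F_\tau$ sustains, at level $\rho$, every rate below $(K/\rho)\log(2\cos(\pi/(k+1)))$.*

*Proof of Lemma 1.* Choose $k$ levels in $A$ with spacing $\rho$. Consider inputs that stay at the lowest level until time $t_0$ and then make $2n$ steps between adjacent levels at speed $K$. They end at the lowest level and remain there. Put $T=t_0+2n\rho/K$.

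The adjacency matrix of a path with $k$ vertices is symmetric. Its largest eigenvalue is $2\cos(\pi/(k+1))$ and has a positive eigenvector. The number of these inputs is therefore at least a positive constant times the $2n$th power of this eigenvalue.

Two distinct inputs differ by $2\rho$ at the last grid time $t'$ where they differ, and they agree from $t=t'+\rho/K$ onward. Since $t'+\tau\in[t,t+\tau]$, condition (3) holds with $\ell=\tau$. □

Take $k=\lceil2\alpha/\varepsilon\rceil$, apply Proposition 1, and let $\rho$ decrease to $\varepsilon$. This proves (6).

For (5), the difficulty is that a smooth system cannot always resolve an input sample into a definite bit. We use a quantizer for which unresolved bits do no harm. Fix $\delta\in(0,1/4)$ and $\lambda\in(0,1/2)$, and put
$$\rho=\frac{\varepsilon}{1+2\delta},\qquad \Delta=\frac{(1-2\delta)\rho}{K},\qquad \omega=\frac{\delta\rho}{2K}<\Delta,\qquad \eta=\frac{\delta\rho}{4}.$$
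Let $\tau$ be the window length that Definition 1 gives for $F$ and $\eta$. Choose a multiple $r$ of $4$ with $\Pi:=r\Delta\ge\tau+\Delta$.

Let $\beta:\mathbb R\to[0,1]$ be smooth and $4$-periodic, with $\beta(v)=1$ for $|v|\le1-\delta/2$ and $\beta(v)=0$ for $|v-2|\le1-\delta/2$. Let $\kappa\ge0$ be smooth and $\Pi$-periodic, with support in $[0,\omega]+\Pi\mathbb Z$ and $\int_0^\omega\kappa=\log(1/\lambda)$. The reservoir is
$$\dot x_j=\kappa(t-j\Delta)\,[\beta(u/\rho-j)-x_j],\qquad x_j(0)=0\qquad(0\le j<r). \tag{7}$$
Its output is $y=(x,u,\cos(2\pi t/\Pi),\sin(2\pi t/\Pi),e^{-\gamma t})$ for any fixed $\gamma>0$. The cube $[0,1]^r$ is invariant, and the system is admissible. By (2), its dissipation is
$$\frac{\log(1/\lambda)}{\Delta}=\frac{1+2\delta}{1-2\delta}\cdot\frac{K\log(1/\lambda)}{\varepsilon}. \tag{8}$$

**Lemma 2.** *Let $x,x'$ solve the differential equation (7) for inputs $u,u'\in U$, with any initial states in $[0,1]^r$. If $x(t)=x'(t)$ and $u(t)=u'(t)$, then*
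$$|u(s)-u'(s)|\le2(1+\delta)\rho\qquad(\max\{t-\tau,0\}\le s\le t).$$

*Proof of Lemma 2.* Put $v=u^t/\rho$ and $v'=u'^{\,t}/\rho$. Each changes by at most $1-2\delta$ in time $\Delta$, and by at most $\delta/2$ in time $\omega$.

The $n$th pulse occupies $[n\Delta,n\Delta+\omega]$ and acts on $x_j$, where $j\equiv n\pmod r$. Suppose that it ends by time $t$ and that $|v(n\Delta)-q|\le1-\delta$ for an integer $q\equiv n\pmod2$. Throughout the pulse, $\beta(v-j)$ then equals $1$ if $q\equiv n\pmod4$, and $0$ otherwise. The pulse leaves $x_j$ within $\lambda$ of this bit.

Let $n_1$ index the first pulse that ends after $t$. If $s\ge n_1\Delta$, then $t-s<\omega$, so $|v(s)-v'(s)|\le\delta$ and we are done. Otherwise, $n_0:=\lfloor s/\Delta\rfloor<n_1$. The pulses $n_0,\dots,n_1-1$ end by time $t$. Their results are still stored at time $t$, because $(n_0+r)\Delta>t$.

Call an integer $q\equiv n\pmod2$ a *center at step $n$* if both $v(n\Delta)$ and $v'(n\Delta)$ are within $1+\delta$ of $q$. There is a center at step $n_1$, since both values are then within $\delta/2$ of $v(t)=v'(t)$.

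Let $q$ be a center at step $n$, where $n_0<n\le n_1$. Both values at step $n-1$ are within $2-\delta$ of $q$. If both are at least $q-\delta$, then $q+1$ is a center at step $n-1$. If both are at most $q+\delta$, then $q-1$ is one. In the remaining case, one value is within $1-\delta$ of $q+1$ and the other is within $1-\delta$ of $q-1$. The two systems then store opposite bits, which contradicts $x(t)=x'(t)$ because $\lambda<1/2$.

By backward induction, there are centers at steps $n_0$ and $n_0+1$ that differ by $1$. Their linear interpolant has slope $\pm1/\Delta$, which is steeper than $v$ and $v'$. Its difference from either function is therefore monotone on this step, and so is at most $1+\delta$ in absolute value. □

We now construct the readout. Under the hypotheses of Lemma 2,
$$|Fu(t)-Fu'(t)|\le2(1+\delta)\rho+2\eta. \tag{9}$$
For $t<\tau$, this follows from unit gain. For $t\ge\tau$, first replace each input before $t-\tau$ by its value at $t-\tau$. This changes each output by less than $\eta$.

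Let $E$ be the set of tuples $(x(t),u(t),t,Fu(t))$ with $u\in U$, $0\le t\le3\Pi$, and $x(0)\in[0,1]^r$. It is compact by the Arzelà–Ascoli theorem. Over each point of $[0,1]^r\times A\times[0,3\Pi]$, choose the midpoint of the extreme last coordinates in $E$, or $0$ if there are none. By (9) and compactness, this number is within $(1+\delta)\rho+2\eta$ of all last coordinates over a neighborhood of the point. A partition of unity gives a continuous function $g(x,u,t)$ with this accuracy on $E$.

For an integer $k\ge1$ with $t-k\Pi\in[\Pi,3\Pi]$, periodicity and fading memory give
$$|g(x_u(t),u(t),t-k\Pi)-Fu(t)|\le(1+\delta)\rho+3\eta.$$
The same holds for $k=0$ and $t\le3\Pi$. For $k\ge1$, let $\chi_k$ be the symmetric hat function of height $1$ on $[(k+1)\Pi,(k+3)\Pi]$, and put $\chi_0=1-\sum_{k\ge1}\chi_k$. Then $\sum_k\chi_k(t)g(x,u,t-k\Pi)$ has the same accuracy for all $t\ge0$.

This function is $\Pi$-periodic in $t$ for $t\ge3\Pi$. It therefore extends to a continuous function of $y$ on the compact closure of the output range. Approximating it within $\eta$ by a polynomial gives error at most $(1+\delta)\rho+4\eta=\varepsilon$. Letting $\delta\to0$ and $\lambda\to1/2$ in (8) proves (5). □

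The explicit time dependence can be generated by an undamped oscillator and one state $e^{-\gamma t}$. The transition matrices remain bounded, so (2) shows that this adds only $\gamma$ to the dissipation. Thus time-invariant reservoirs without fading memory also approach the bound (5).

### B. State-Space and Linear Targets

Let the target be the scalar output of $\dot x=\phi^*(x,u)$, $y=\psi^*(x,u)$, $x(0)=0\in\mathbb R^r$. We denote this system by $\Sigma^*$.

**Assumption 2.**

(i) *The functions $\phi^*,\psi^*$ are $C^1$, and $\phi^*(0,0)=0$.*

(ii) *There is a compact convex neighborhood $X$ of $0$ that is forward invariant for all inputs in $U$. For some $C,\mu>0$, the transition matrices along all trajectories in $X$ satisfy $\|J(s,t)\|\le Ce^{-\mu(t-s)}$ for $s\le t$.*

(iii) *The linearization at $(0,0)$ is controllable and observable.*

By convexity, two trajectories in $X$ with the same input approach each other exponentially. Together with continuous dependence on the input, this shows that the target belongs to $\mathbb F^*$.

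**Theorem 4.** *If $F$ is the output operator of a system $\Sigma^*$ satisfying Assumption 2, then $D(F)=d(\Sigma^*)$.*

Hence additional states, multistability, and time variation save no dissipation in the limit of high accuracy.

*Proof of Theorem 4.* Using $\Sigma^*$ as the reservoir gives $D(F)\le d(\Sigma^*)$. For the converse, we choose an open neighborhood $\mathcal N\subset X$ of $0$ with two properties:

(a) Distinct states in $\mathcal N$ give distinct zero-input outputs on $[0,1]$.

(b) There are smooth functions $e_1,\dots,e_r$ supported in $(0,1)$ such that, from any state in $\mathcal N$, the state at time $1$ under the input $\sum_i z_ie_i$ has an invertible derivative in $z$ at $z=0$.

For (a), observability gives $r$ sampling times at which the output differentials are independent, and the inverse function theorem applies. Property (b) holds at $0$ by controllability, and near $0$ by continuity. Choose $H$ such that zero input for any time of at least $H$ takes all of $X$ into $\mathcal N$.

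By (2), for large $T$ there is a trajectory segment of length $T$ along which the integral of $-\operatorname{div}_x\phi^*$ is $d(\Sigma^*)T+o(T)$. We form an input $w$ of length $P=T+2\alpha/K+H+1$. It ramps from $0$ to the start of the input on this segment, copies that input, ramps back to $0$, and stays there for time $H+1$.

For large $T$, the time-$P$ map under $w$ is a contraction of $X$ with constant at most $1/4$. Let $x_w\in\mathcal N$ be its fixed point and $M$ its derivative there. The periodic trajectory approaches the copied segment exponentially, and the divergence is uniformly continuous. Hence
$$-\log\det M=d(\Sigma^*)P+o(P). \tag{10}$$

Let $G(x,z)$ be the time-$P$ map when $\sum_i z_ie_i$ is inserted in the last unit of time. The modified input is $K$-Lipschitz with values in $A$ for small $z$. By (b), the matrix $\Gamma=D_zG(x_w,0)$ is invertible.

Choose a maximal set of points $p_1,\dots,p_N\in B(1/2)$ for which the ellipsoids $p_i+MB(1)$ are disjoint. By maximality, the sets $p_i+MB(2)$ cover $B(1/2)$, so
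$$N\ge4^{-r}/\det M. \tag{11}$$
As $\nu\to0$, uniformly for $\xi\in B(1)$,
$$\nu^{-1}\big[G(x_w+\nu\xi,\ \nu\Gamma^{-1}p_i)-x_w\big]\to M\xi+p_i\in B(3/4).$$
Fix a small $\nu>0$. We obtain $N$ input blocks that map the ball $Y=x_w+B(\nu)\subset\mathcal N$ into pairwise disjoint compact subsets of $Y$. By (a) and compactness, there is $\varepsilon>0$ such that zero-input outputs from two different subsets differ by at least $2\varepsilon$ somewhere on $[0,1]$.

Consider inputs that repeat $w$ until the state is in $Y$ and the time exceeds $t_0$, then apply any $n$ of the blocks, and then vanish. Two distinct such inputs satisfy (3) at the end of the last block in which they differ. Thus $F$ sustains every rate below $(\log N)/P$ at level $\varepsilon$. By (10), (11), and Proposition 1, letting $T\to\infty$ gives $D(F)\ge d(\Sigma^*)$. □

For linear targets, we obtain an analogue of Kronecker's theorem in which dissipation replaces dimension.

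**Theorem 5.** *Let $Fu(t)=\int_0^t h(s)u(t-s)\,ds$, where $\int_0^\infty|h(s)|e^{\mu s}ds<\infty$ for some $\mu>0$. If the transfer function is rational with poles $\lambda_1,\dots,\lambda_r$, counted with multiplicity, then $D(F)=\sum_i|\operatorname{Re}\lambda_i|$. Otherwise, $D(F)=\infty$.*

*Proof of Theorem 5.* The case $h=0$ is trivial. In any other rational case, a minimal realization satisfies Assumption 2 with a large ellipsoid $X$, and Theorem 4 applies.

Suppose that the transfer function is not rational, and write $S_tf=f(\cdot+t)$. The functions $S_th$, $t\ge0$, span an infinite-dimensional subspace of $L^1(\mathbb R_+)$. Otherwise, $S_t$ would act on their span as a matrix exponential, and $\int_t^\infty h$ would be an exponential polynomial.

Fix an integer $N\ge2$. Let $\mathcal P$ be the set of power series $n(z)=\sum_jn_jz^j$ with integer coefficients, $|n_j|\le N$, and $n_0\ne0$. By Jensen's formula, there is an integer $k$ such that each has at most $k$ zeros in $|z|\le e^{-\mu}$, counted with multiplicity.

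Using an approximate identity, choose a smooth $\zeta$ supported in $(0,1)$ such that
$$g(s)=\int_0^1h(s+s')\zeta(s')\,ds'$$
has $k^2+1$ linearly independent translates on $\mathbb R_+$. Scale $\zeta$ so that $N\zeta$ is $K$-Lipschitz with values in $A$. The function $g$ belongs to the Banach space of continuous functions with norm $\sup_s e^{\mu s}|g(s)|$. On this space, $\|S_P\|\le e^{-\mu P}$.

We claim that, for at least one $P\in\{1,\sqrt2\}$,
$$n(S_P)g\ne0\qquad\text{for all }n\in\mathcal P. \tag{12}$$
Suppose that $n(S_P)g=0$. Factor $n=q_P\tilde n$, where the polynomial $q_P$ contains exactly the zeros in $|z|\le e^{-\mu}$. The power series of $1/\tilde n$ converges on a larger disk, so $\tilde n(S_P)$ is invertible. Therefore,
$$q_P(S_P)g=0,\qquad \deg q_P\le k,\qquad q_P(0)\ne0.$$

Assume that this happens for both values of $P$. Extend $g$ continuously to $\mathbb R$ by running the recurrence $q_1(S_1)g=0$ backward. The function $q_{\sqrt2}(S_{\sqrt2})g$ satisfies the same recurrence and vanishes on $\mathbb R_+$, so it vanishes on $\mathbb R$. All translates of $g$ by $\mathbb Z+\sqrt2\,\mathbb Z$ then lie in a space of dimension at most $k^2$. By density and continuity, so do all its real translates. This contradicts the choice of $g$ and proves the claim.

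Take $P$ satisfying (12). The set $\mathcal P$ is compact under coefficientwise convergence, and the functions $n(S_P)g$ decay uniformly. Hence there are $\varepsilon,\ell>0$ with $\max_{[0,\ell]}|n(S_P)g|\ge2\varepsilon$ for all $n\in\mathcal P$.

After zero input up to time $t_0$, concatenate the blocks $s\mapsto i\zeta(P-s)$, where $0\le s\le P$ and $0\le i<N$. Freeze two distinct concatenations at the end of their last differing block. Their subsequent outputs differ by $n(S_P)g$ for some $n\in\mathcal P$. Thus $F$ sustains the rate $(\log N)/2$ at level $\varepsilon$. Since $N$ is arbitrary, Proposition 1 gives $D(F)=\infty$. □

### C. Universality

A *bank with budgets* $d_1,d_2,\ldots>0$ is the set of all outputs of admissible systems $\Sigma_1,\Sigma_2,\dots$ that share one input and satisfy $d(\Sigma_k)\le d_k$. Let $L_a$ be the linear target with impulse response $e^{-as}$.

**Theorem 6.**

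(i) *Let $S\subset(0,\infty)$. If polynomial readouts of a bank approximate each $L_a$, $a\in S$, with arbitrarily small error, then*
$$\sum_{a\in S}a\le\sum_kd_k.$$
*In particular, no bank with $\sum_kd_k<\infty$ is universal.*

(ii) *If $\sum_kd_k=\infty$, there are $a_k,b_k>0$ and initial states such that the neurons*
$$\dot\xi_k=a_k(-\xi_k+2\tanh\xi_k+b_ku), \tag{13}$$
*with outputs $\xi_1+u,\ \xi_1,\xi_2,\dots$, form a universal bank with these budgets. None of these outputs has fading memory.*

Müntz's divergence condition for slow linear filters is thus also the exact threshold for nonlinear banks.

*Proof of Theorem 6.* For (i), let $S'\subset S$ be finite. The bank approximates $F=\sum_{a\in S'}L_a$ with arbitrarily small error. Each readout uses finitely many systems, whose parallel connection has dissipation at most $\sum_kd_k$. By Theorem 5, $\sum_{a\in S'}a=D(F)\le\sum_kd_k$.

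For (ii), choose distinct positive $a_k\le\min\{d_k,1\}$ with divergent sum. The neuron (13) is admissible. Its dissipation is at most $a_k$, because its Jacobian is at least $-a_k$.

We compare it with the filter $\dot z_k=a_k(u-z_k)$, $z_k(0)=-2\alpha$, which belongs to $\mathbb F^*$. For a history $v$, put $\bar v(s)=v(-s)+2\alpha\ge\alpha$ where $v(-s)$ is defined, and $\bar v(s)=0$ elsewhere. The value of $z_k$ at this history is
$$-2\alpha+a_k\int_0^\infty e^{-a_ks}\bar v(s)\,ds.$$
By Theorem 2, every tail of this sequence determines $\bar v$ almost everywhere. Together with $v(0)$, it determines the history, including its length. By Theorem 1, $\{u\}\cup\{z_k\mid k\ge n\}$ is universal for every $n$.

Theorem 1 also shows that $\mathbb F^*$ is separable. Let $G_1,G_2,\dots$ list a countable dense subset, with each member repeated infinitely often. Successively choose disjoint finite index sets $I_j$ and polynomials in $u$ and $(z_k)_{k\in I_j}$ that approximate $G_j$ within $1/j$.

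Set $\xi_k(0)=-2\alpha b_k$. Subtracting the two differential equations gives $|\xi_k/b_k-z_k|\le2/b_k$ for all inputs and times. Take every $b_k\ge3/\alpha$. For $k\in I_j$, take $b_k$ so large that replacing the $z_k$ by $\xi_k/b_k$ changes the $j$th polynomial by at most $1/j$. Since $u$ is the difference of two outputs, the bank is universal.

Finally, holding the input at $\alpha$ eventually makes $\xi_k$ positive, and it stays positive while $u\ge0$. If the input then decreases to $0$ and remains there, $\xi_k$ tends to the positive root $\xi_*$ of $\xi=2\tanh\xi$. Using $-\alpha$ instead gives the limit $-\xi_*$. Thus every output violates Definition 1. □

### D. Example

Consider the spring–mass reservoir of [3, Section III-C], with any number $n$ of masses. After centering the input, so that $\alpha=1/4$, its equations are
$$m\ddot x_i=k_ax_i\Big(\frac{l}{\sqrt{x_i^2+h^2}}-1\Big)-c_i\dot x_i+k_b(x_{i+1}-2x_i+x_{i-1})+40u\,\mathbf 1_{\{i=1\}}.$$
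Here $x_0:=x_1$ and $x_{n+1}:=x_n$. We allow any positive $m,k_a,k_b,l,h$ and any $c_i\ge0$ with $c_n>0$.

The system is a linear chain with bounded forcing terms. The chain is asymptotically stable, because an undamped mode would vanish at the last mass and hence at every mass. Condition (i) of Assumption 1 follows.

Next, linearize along the zero-input trajectory. Solving the equations successively from $i=n$ expresses the state variation, invertibly, through the variation of $x_n$ and its first $2n-1$ derivatives. The equation for $i=1$ then gives the input that produces any prescribed smooth variation of $x_n$. The linearization is therefore controllable on $[0,1]$. Small smooth inputs supported in $(0,1)$ reach an open set, so the system is accessible.

The divergence is the constant $-\sum_ic_i/m$. By Lemma 1 and Proposition 2, approximating $F_\tau$ within $\varepsilon<\min\{1/4,K\tau\}$ requires
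$$\frac1m\sum_{i=1}^nc_i\ge\frac K\varepsilon\log(2\cos2\pi\varepsilon).$$
This holds for every output function, including discontinuous functions of the full state, the input, and time.

In [3], $\sum_ic_i/m=13.7$, and the training inputs are $5$-Lipschitz. With $K=5$, $\rho=1/6$, and $k=4$, Lemma 1 gives every rate below $30\log(2\cos(\pi/5))>14.4$. Every delay $\tau\ge1/30$ therefore has error at least $1/6$, while a constant readout has error $1/4$. Adding masses or changing the springs cannot remove this bound if $\sum_ic_i/m$ is unchanged. The bound is consistent with the experiment in [3], which measures a mean-square error on random inputs.

## IV. Conclusion

Fading memory can be removed from a universal reservoir, but for smooth bounded state-space reservoirs dissipation cannot. We determined its sharp cost for unit-gain targets, its limiting value for two classes of targets, and the budgets that permit universal banks. These results concern uniform error over infinite time, and they do not cover discontinuous vector fields or partial differential equations. We leave open whether reservoirs with fading memory can approach the constant $\log2$ in Theorem 3, and whether the rates in Proposition 1 determine $D(F)$ for every $F\in\mathbb F^*$.

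## Appendix A: Proof of Proposition 1

Let $\varepsilon'<\varepsilon$ be the error. Let $\Lambda$ bound $\|D_x\phi\|$ on a ball containing the $1$-neighborhood of all reachable states.

Suppose that $u,u'$ satisfy (3). For the frozen inputs, the model outputs differ by at least $2(\varepsilon-\varepsilon')$ at some time in $[t,t+\ell]$. These inputs agree after $t$, and $p\circ\psi$ is uniformly continuous in $x$. By Gronwall's inequality, there is $\delta>0$, independent of $u,u',t,T$, such that
$$\|x_u(t)-x_{u'}(t)\|\ge\delta. \tag{14}$$

Fix $L>0$, and partition $\mathbb R^r$ into cubes of side $\eta$, where $\sqrt r\,\eta e^{\Lambda L}<\min\{\delta,1\}$. For any $u$ and $s$, the backward flow $\Psi$ from time $s+L$ to time $s$ is defined on $x_u(s+L)+B(\sqrt r\eta)$. By Assumption 1 and Gronwall's inequality, we can decrease $\eta$, independently of $u$ and $s$, so that on this ball
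$$\|D\Psi-J_u(s,s+L)^{-1}\|\le1. \tag{15}$$

Take $T$ and $W$ from Definition 3 with $t_0=0$. Put $n=\lfloor T/L\rfloor$, $T_j=T-jL$ for $0\le j\le n$, and $T_{n+1}=0$. For $j\le n$, let $Q_j(u)$ be the cube containing $x_u(T_j)$.

Suppose that distinct $u,u'\in W$ share the cubes $Q_0,\dots,Q_j$. Their time $t$ in (3) cannot lie in $[T_{i+1},T_i]$ for any $i\le j$. Otherwise, Gronwall's inequality applied backward on $[t,T_i]$ would contradict (14). Hence $t<T_{j+1}$, and the inputs agree on $[T_{j+1},T]$. For $j=n$ this is impossible, so the full sequence of cubes determines $u\in W$.

Fix $Q_0,\dots,Q_j$ with $j<n$. All inputs with these cubes have the same backward flow $\Psi$ from $T_j$ to $T_{j+1}$. Choose one such input $u$, and let $s_i$ be the singular values of $J=J_u(T_{j+1},T_j)$. By (15), every cube meeting $\Psi(Q_j)$ lies in
$$x_u(T_{j+1})+J^{-1}B(\sqrt r\eta)+B(2\sqrt r\eta).$$
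This set lies in a box with side lengths $2\sqrt r\eta(s_i^{-1}+2)$. Comparing volumes leaves at most $(6\sqrt r)^re^{c_L}$ choices for $Q_{j+1}$.

The number $C_\eta$ of cubes that meet the reachable set is finite and independent of $T$. Therefore,
$$e^{RT}\le|W|\le C_\eta\big[(6\sqrt r)^re^{c_L}\big]^{T/L}.$$
Letting $T\to\infty$ gives $R\le[c_L+r\log(6\sqrt r)]/L$. Letting $L\to\infty$ gives $R\le d(\Sigma)$. □

## Appendix B: Proof of Proposition 2

Let $\varepsilon'<\varepsilon$ be the error. Let $Z$ be the compact set of positive measure in the definition of accessibility, and put $t_2=t_1+2\alpha/K$. By fading memory, there is $t_0>t_2$ such that inputs agreeing after $t_2$ give target outputs that differ by less than $\varepsilon-\varepsilon'$ from time $t_0$ onward.

Take $T$ and $W$ from Definition 3 for this $t_0$. For $u\in W$ and $z\in Z$, define an input $u_z$ as follows. It steers the state to $z$ at time $t_1$ with $u_z(t_1)=a$, moves linearly to $u(t_2)$ on $[t_1,t_2]$, and then follows $u$. Put $Z_u=\{x_{u_z}(T)\mid z\in Z\}$.

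The sets $Z_u$ are pairwise disjoint. To see this, suppose that $x_{u_z}(T)=x_{u'_{z'}}(T)$ with $u\ne u'$. By backward uniqueness, the states agree at the time $t$ in (3). If both inputs are frozen at $t$, the model outputs agree from then on, so the target outputs differ by at most $2\varepsilon'$. By (3) and the choice of $t_0$, they differ at some time by more than $2\varepsilon-2(\varepsilon-\varepsilon')=2\varepsilon'$. This is a contradiction.

After $t_1$, the input $u_z$ does not depend on $z$. Hence $Z_u$ is the image of $Z$ under a single flow map. Let $V_T$ be the supremum over $U$ of the integral in (4). The divergence is bounded along trajectories on $[0,t_1]$, so Liouville's formula gives $\operatorname{vol}Z_u\ge c_0e^{-V_T}$, with $c_0>0$ independent of $u$ and $T$.

All the sets $Z_u$ lie in one bounded set. Thus $e^{RT-V_T}$ stays bounded along a sequence $T\to\infty$, which proves (4). □
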